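\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}

\title{Gaussian Sketching Is Asymptotically Minimax among Adaptive Range
Finders for Ill-Posed Problems of Integer or Half-Integer Degree $\alpha\ge1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of LSQR by Huang and Jia rests on the error
$\gamma_k=\|A(I-Q_kQ_k^T)\|$ of the subspace that Lanczos bidiagonalization
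builds from $2k$ products with $A$ and $A^T$. We ask how small such an error
can be made by any method. We allow all adaptive randomized algorithms that make
$N$ products with $A$ and $A^T$, in any order, and return a subspace of
dimension at most $N$. Let the singular values satisfy
$\sigma_j\le j^{-\alpha}$, and let the dimensions of $A$ be much larger than
$N$. For $\alpha=1,\frac32,2,\frac52,\ldots$ we prove that the minimax expected
error is asymptotic to $(K_\alpha/N)^\alpha$ as $N\to\infty$, with an explicit
$K_\alpha>1$. It is attained by the range of $A^T\Omega$ with $\Omega$ Gaussian,
so adaptivity and products with $A$ gain nothing at leading order. For the other
real $\alpha>1$ the minimax error is asymptotically between $0.74$ and $1$ times
this value. The lower bounds come from a non-asymptotic theorem on products of
inverse Gaussian matrices, valid in every unitarily invariant norm. For
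$\sigma_j=j^{-\alpha}$ and right-hand sides without exponentially small
components we also compute the asymptotics of $\gamma_k$. At equal numbers of
products, the Krylov subspace attains the minimax value for $\alpha=1$. For every
$\alpha>1$ its error is asymptotically larger than that of the sketch, which has
twice its dimension.
\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{prob}
 \min_{x\in\R^n}\|Ax-b\|,\qquad A\in\R^{m\times n},\quad m\ge n,
\end{equation}
be a discrete ill-posed problem with noisy data $b$, where $\|\cdot\|$ is the
2-norm. Write $A=\sum_j\sigma_ju_jv_j^T$, $\sigma_1\ge\sigma_2\ge\cdots$, for
the singular value decomposition (SVD). If $\sigma_j$ decays like $j^{-\alpha}$,
then $\alpha$ is called the degree of ill-posedness. The problem is mildly
ill-posed for $\alpha\le1$ and moderately ill-posed for $\alpha>1$
\cite{hofmann}.

When the SVD is too expensive, a dominant right singular subspace is replaced by
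a subspace $\W$ obtained from products with $A$ and $A^T$. Its quality is
measured by $\|A(I-P_\W)\|$, where $P_\W$ is the orthogonal projector. Making
this number small is the range finding problem of \cite{hmt}. LSQR
\cite{paige} uses the Krylov subspace $\mathcal K_k(A^TA,A^Tb)$. With $2k$
products, Lanczos bidiagonalization computes an orthonormal basis $Q_k$ of it and
a factorization $AQ_k=P_{k+1}B_k$. The error is
\begin{equation}\label{gamma}
 \gamma_k=\|A-P_{k+1}B_kQ_k^T\|=\|A(I-Q_kQ_k^T)\|.
\end{equation}

Huang and Jia \cite{huangjia} related the regularizing effects of LSQR to
$\gamma_k$ and to the angles between the Krylov and dominant singular subspaces.
They argued that the Krylov subspace is better for moderately than for mildly
ill-posed problems, observed $\gamma_k\approx\sigma_{k+1}$ in experiments, and
left accurate bounds for $\gamma_k$ open. Jia \cite{jia1,jia2} later obtained
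much sharper bounds, which are most effective when the decay is fast. In these
papers the benchmark is the error of a method that knows the SVD. That benchmark
does not tell us what can be achieved from products alone, or whether
bidiagonalization makes the best use of them. These are the questions studied
here.

Single-vector Krylov methods are known to match the guarantees of block methods
up to logarithmic factors in the gaps \cite{mmm}. Lower bounds against adaptive
randomized algorithms are known for eigenvectors \cite{sar,bhsw}, linear systems
\cite{dem} and low rank approximation \cite{bn,zhang}. They concern the order of
the number of products in the worst case over spectra, and their general message
is that Krylov methods are optimal or nearly so. The reduction to block Krylov
methods in \cite{chewi} squares the number of products, so it cannot give leading
constants here. Epperly and Webber \cite{ew} identify the optimal embedding for
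several non-adaptive sketching algorithms. We know of no earlier determination,
including the constant, of the minimax error over all adaptive two-sided
algorithms for a class of matrices with polynomially decaying singular values.

We prove three results.
\begin{enumerate}
\item On products of independent inverse Gaussian matrices, no adaptive
algorithm has a smaller expected error than the Gaussian sketch
$\mathrm{range}(A^T\Omega)$, up to an explicit factor that tends to one as the
matrix order grows. This holds in every unitarily invariant norm
(Theorem~\ref{bayes}).
\item For $2\alpha\in\{2,3,4,\ldots\}$ and $n/N\to\infty$, the sketch is
asymptotically minimax on the class $\sigma_j\le j^{-\alpha}$. For the other
$\alpha>1$ we prove this only up to a factor $c_\alpha>0.74$. The lower bound
persists when all the $\sigma_j$ are confined to a fixed, arbitrarily small
relative distance from $j^{-\alpha}$ (Theorem~\ref{main}).
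\item For $\sigma_j=j^{-\alpha}$, and under a weak condition on $b$, we find the
limit of $k^\alpha\gamma_k$ (Theorem~\ref{lanczos}). At equal cost, $\gamma_k$
exceeds the error bound of the sketch exactly when $\alpha>1$
(Corollary~\ref{compare}). Thus the moderately ill-posed problems, which are the
favorable case in \cite{huangjia}, admit a better use of the products.
\end{enumerate}
These statements concern subspaces and approximations of $A$, and not the
accuracy of the LSQR iterates.

The idea of a random matrix whose unexplored part keeps its law after each
product is due to Braverman, Hazan, Simchowitz and Woodworth \cite{bhsw}, who
used Wishart matrices. Our additions are a version for inverse Gaussian matrices
with products on both sides, its extension to products of such matrices, and the
observation that the Gaussian sketch attains the resulting bound. The upper bound
is a direct use of Gordon's inequality \cite{gordon}. The analysis of $\gamma_k$
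uses the constrained equilibrium measure of Kuijlaars \cite{kuijlaars} and
Beckermann and Kuijlaars \cite{bk}.

Section~\ref{secmain} contains the theorems and their proofs.
Section~\ref{secnum} tabulates the constants, and Section~\ref{seccon} concludes.
Arithmetic is exact throughout. We write $\|\cdot\|_F$ for the Frobenius norm and
$X\succeq Y$ when $X-Y$ is positive semidefinite.

\section{The best subspace from $N$ products}\label{secmain}

\subsection{The minimax error}

An \emph{algorithm with $N$ products} performs $N$ steps. In each step it obtains
$Av$ or $A^Tu$ for a vector of its choice. The vector and the side are Borel
functions of the previous results and of a random seed. At the end it returns a
subspace $\W\subset\R^n$ with $\dim\W\le N$ and a matrix $\hat A$ of any rank.
Its error is
\[
 \mathrm{err}(A)=\|(A-\hat A)(I-P_\W)\|.
\]
The choice $\hat A=0$ is range finding, and $\W=\{0\}$ is approximation of $A$.
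Each product involves one vector of $\R^n$, so $\W$ may be the span of all the
vectors of $\R^n$ that the algorithm has used or received.

The \emph{Gaussian sketch} returns $\hat A=0$ and
$\Sk=\mathrm{range}(A^T\Omega)$, where $\Omega\in\R^{m\times N}$ has independent
standard normal entries. For $\alpha>1/2$ put
\begin{equation}\label{const}
 p=\frac1{2\alpha},\qquad
 K_\alpha=\frac{\pi p}{p^p(1-p)^{1-p}\sin\pi p},\qquad
 c_\alpha=\begin{cases}1,&2\alpha\in\mathbb Z,\\[2pt]
 \left(\dfrac{\sin\pi p}{e^{1/7}\pi p}\right)^{1/2},&2\alpha\notin\mathbb Z.
 \end{cases}
\end{equation}
For $\alpha\ge1$ we have $c_\alpha\ge(2/\pi)^{1/2}e^{-1/14}>0.74$.

\begin{theorem}\label{main}
{\rm(i)} Let $\alpha>1/2$ and $\sigma_j\le j^{-\alpha}$ for all $j$. For
$1/N<\varepsilon<1$,
\[
 \Prob\left\{\|A(I-P_\Sk)\|>(1-\varepsilon)^{-2\alpha}(K_\alpha/N)^\alpha\right\}
 \le e^{-(\varepsilon N-1)^2/(2N)}.
\]
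Hence $\E\|A(I-P_\Sk)\|\le(1+o(1))(K_\alpha/N)^\alpha$ as $N\to\infty$,
uniformly in $A$, $m$ and $n$.

{\rm(ii)} Fix $\alpha\ge1$ and $0<\eta<1$. Let $\mathcal A_\eta$ be the set of
$m\times n$ matrices with $(1-\eta)j^{-\alpha}\le\sigma_j\le j^{-\alpha}$ for
$j=1,\ldots,n$. If $N\to\infty$ and $n/N\to\infty$, then every algorithm with $N$
products satisfies
\[
 \sup_{A\in\mathcal A_\eta}\E\,\mathrm{err}(A)\ge
 (c_\alpha-o(1))(K_\alpha/N)^\alpha ,
\]
where the $o(1)$ term does not depend on the algorithm.
\end{theorem}

\begin{proof}[Proof of {\rm(i)}]
For $t>0$ let $\mathcal T$ be the set of unit vectors $y\in\mathrm{range}(A)$
with $\sum_j(u_j^Ty)^2/\sigma_j^2\le1/t$, the sum being over $\sigma_j>0$. If
$\|A(I-P_\Sk)\|^2>t$, there is an $x\perp\Sk$ with $\|Ax\|^2>t\|x\|^2$. Then
$y=Ax/\|Ax\|$ lies in $\mathcal T$, and $\Omega^Ty=0$. We may therefore assume
$\mathcal T\ne\emptyset$.

Gordon's inequality \cite{gordon} states that
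\[
 \E\min_{y\in\mathcal T}\|\Omega^Ty\|\ge\frac N{\sqrt{N+1}}-w,\qquad
 w=\E\max_{y\in\mathcal T}g^Ty,
\]
where $g$ is a standard normal vector. For $\zeta>0$ and $y\in\mathcal T$ we have
$\sum_j(1+\zeta/\sigma_j^2)(u_j^Ty)^2\le1+\zeta/t$. By the Cauchy--Schwarz
inequality,
\[
 w^2\le\Big(1+\frac\zeta t\Big)\sum_j\frac{\sigma_j^2}{\sigma_j^2+\zeta}
 \le\Big(1+\frac\zeta t\Big)\int_0^\infty\frac{dx}{1+\zeta x^{2\alpha}}
 =\Big(1+\frac\zeta t\Big)\frac{\pi p\,\zeta^{-p}}{\sin\pi p}.
\]
The choice $\zeta=tp/(1-p)$ gives $w^2\le K_\alpha t^{-p}$. Take
$\sqrt t=(1-\varepsilon)^{-2\alpha}(K_\alpha/N)^\alpha$, so that
$w\le(1-\varepsilon)\sqrt N$. The minimum above then has mean at least
$(\varepsilon N-1)/\sqrt N$. It is a 1-Lipschitz function of $\Omega$, so Gaussian
concentration gives the tail bound. For the expectation take
$\varepsilon=N^{-1/4}$ and use $\|A\|\le1$.
\end{proof}

Part (ii) is proved in the next three subsections.

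\subsection{An ensemble on which adaptivity does not help}

For an integer $\nu\ge0$ let $\G(r,\nu)$ be the law on real $r\times r$ matrices
with density proportional to
\[
 |\det G|^\nu\exp(-\|G\|_F^2/2).
\]
This is the real induced Ginibre ensemble \cite{fischmann}. It is invariant under
transposition and under orthogonal multiplication on either side. The matrix
$GG^T$ is Wishart with $r+\nu$ degrees of freedom. One product with $G^{-1}$
leaves a matrix of the same family unexplored.

\begin{lemma}\label{step}
Let $G\sim\G(r,\nu)$ with $r\ge2$, let $(v,V)$ be a fixed orthogonal matrix with
first column $v$, and put $y=G^{-1}v$. There are random $r\times(r-1)$ matrices
$Y$ and $J$, and a matrix $H\sim\G(r-1,\nu+1)$ independent of $(y,Y,J)$, such that
the columns of $Y$ are an orthonormal basis of $y^\perp$ and
\begin{equation}\label{dec}
 G^{-1}=yv^T+JH^{-1}V^T,\qquad Y^TJ=I.
\end{equation}
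In particular, $J^TJ\succeq I$.
\end{lemma}

\begin{proof}
Put $g=G^Tv$ and $G_2=V^TG$. As Borel functions of the line $\ker G_2$, choose a
unit vector $y_0$ on it and an orthonormal basis $Y$ of its orthogonal complement.
Let $H=G_2Y$.

First let $\nu=0$. Then $g$ and $G_2$ are independent and standard normal. Since
$G_2$ is invariant under right rotations, the line $\ker G_2$ is independent of
$G_2G_2^T=HH^T$, and given the line, $H$ is invariant under right orthogonal
multiplication. As $HH^T$ is Wishart of order $r-1$ with $r$ degrees of freedom,
$H\sim\G(r-1,1)$ independently of $(g,y_0,Y)$. For general $\nu$ the law is
reweighted by $|\det G|^\nu=|g^Ty_0|^\nu|\det H|^\nu$. This keeps $H$ independent
of $(g,y_0,Y)$ and raises its exponent to $\nu+1$.

We have $y=y_0/(g^Ty_0)$. Put $J=Y-yg^TY$. Then $Y^TJ=I$ and
$GJ=(vg^TY+VH)-vg^TY=VH$. Hence $G^{-1}V=JH^{-1}$, which gives \eqref{dec}.
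\end{proof}

For integers $\nu_1,\ldots,\nu_s\ge0$ and $1\le N<r/2$, define
\begin{equation}\label{ens}
\begin{aligned}
 T&=G_1^{-1}\cdots G_s^{-1},& G_i&\sim\G(r,\nu_i),\\
 T'&=H_1^{-1}\cdots H_s^{-1},& H_i&\sim\G(r-N,\nu_i+N),
\end{aligned}
\end{equation}
with independent factors in each product. A unitarily invariant norm $\ui\cdot$
on $r\times r$ matrices is applied to smaller matrices by padding with zeros.

\begin{theorem}\label{bayes}
The nonzero singular values of $T(I-P_\Sk)$, where $\Sk$ is the Gaussian sketch of
$T$, have the same joint law as those of $T'$. For every algorithm with $N$
products applied to $T$, and every unitarily invariant norm,
\begin{equation}\label{bayesineq}
 \E\,\ui{(T-\hat T)(I-P_\W)}\ \ge\
 \Big(\frac{r-2N}{r-N}\Big)^{s}\,\E\,\ui{T(I-P_\Sk)}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{The sketch.} Condition on $\Omega$ and orthonormalize its columns. Let $z_1$
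be the first column, and let $z_{i+1}$ be the unit vector along $G_i^{-T}z_i$.
Apply Lemma~\ref{step} to $G_i^T$ and $z_i$ for $i=1,\ldots,s$ in turn, taking
$V_{i+1}=Y_i$. Transposing \eqref{dec} gives $G_i^{-1}Y_i=V_i\tilde G_i^{-1}$,
where the $\tilde G_i\sim\G(r-1,\nu_i+1)$ are independent. Hence
\[
 TY_s=V_1\tilde G_1^{-1}\cdots\tilde G_s^{-1}.
\]
The columns of $Y_s$ span $(T^Tz_1)^\perp$. The remaining columns $z$ of $\Omega$
lie in the range of $V_1$, and $Y_sx\perp T^Tz$ means
$x\perp(\tilde G_1^{-1}\cdots\tilde G_s^{-1})^TV_1^Tz$. We are thus left with a
sketch of the smaller product by $N-1$ fixed orthonormal vectors. Induction proves
the first assertion.

\emph{What a general algorithm leaves unexplored.} Condition on the seed. We claim
that after $j$ products there is a $\sigma$-field $\mathcal F_j$, containing their
results, such that
\begin{equation}\label{inv}
 G_i^{-1}=F_i+L_iH_i^{-1}R_i,\qquad L_i^TL_i\succeq I,\quad R_iR_i^T\succeq I,
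 \qquad i=1,\ldots,s.
\end{equation}
Here $F_i$, $L_i\in\R^{r\times(r-j)}$ and $R_i\in\R^{(r-j)\times r}$ are
$\mathcal F_j$-measurable, and the $H_i\sim\G(r-j,\nu_i+j)$ are independent of one
another and of $\mathcal F_j$.

This is clear for $j=0$. Suppose that the next product is $Tx$. Put $x_s=x$ and go
through $i=s,\ldots,1$. Apply Lemma~\ref{step} to $H_i$, with $v$ the unit vector
along $R_ix_i$, or any fixed unit vector if $R_ix_i=0$. Adjoin $(y,Y,J)$ to the
$\sigma$-field, replace $H_i$ by the matrix $H$ of the lemma, and update
\[
 F_i\leftarrow F_i+L_iyv^TR_i,\qquad L_i\leftarrow L_iJ,\qquad
 R_i\leftarrow V^TR_i .
\]
This preserves \eqref{inv} and the independence. The new $R_i$ annihilates $x_i$.
So $x_{i-1}=G_i^{-1}x_i=F_ix_i$ is measurable, and we can proceed to the next
factor. At the end $x_0=Tx$ is measurable. A product with $T^T$ is treated by
transposition, going through $i=1,\ldots,s$. The claim follows.

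\emph{Removing the known parts.} Condition on $\mathcal F_N$, which fixes $\hat T$
and $\W$. For $\epsilon\in\{\pm1\}^s$ let $T_\epsilon$ be obtained from $T$ by
replacing each $H_i$ in \eqref{inv} by $\epsilon_iH_i$. Each $T_\epsilon$ has the
same conditional law as $T$, and
\[
 2^{-s}\sum_\epsilon\epsilon_1\cdots\epsilon_s(T_\epsilon-\hat T)(I-P_\W)
 =L_1H_1^{-1}C_1H_2^{-1}C_2\cdots H_s^{-1}C_s,
\]
where $C_i=R_iL_{i+1}$ for $i<s$ and $C_s=R_s(I-P_\W)$. The triangle inequality
and $L_1^TL_1\succeq I$ give
\begin{equation}\label{top}
 \E\,\ui{(T-\hat T)(I-P_\W)}\ge\E\,\ui{H_1^{-1}C_1\cdots H_s^{-1}C_s}.
\end{equation}

\emph{Removing the $C_i$.} Each $C_i$ has at least $r-2N$ singular values that are
$\ge1$. Indeed, $\dim\ker R_i=N$ and $\|R_iz\|\ge\|z\|$ for $z\perp\ker R_i$. So
for $i<s$ we have $\|C_ix\|\ge\|x\|$ whenever $L_{i+1}x\perp\ker R_i$, and for
$i=s$ whenever $x\perp\W+\ker R_s$. In both cases these $x$ form a space of
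dimension at least $r-2N$.

By the orthogonal invariance of the $H_i$ and of the norm, each $C_i$ in
\eqref{top} may be replaced by the diagonal matrix $D_i$ of its $r-N$ singular
values, in any order. The resulting expectation is convex in each $D_i$. Averaging
over the orders, one $i$ at a time, replaces $D_i$ by $(\mathrm{tr}D_i/(r-N))I$
and does not increase the expectation. Since $\mathrm{tr}D_i\ge r-2N$, the
right-hand side of \eqref{top} is at least
$(\frac{r-2N}{r-N})^s\,\E\,\ui{T'}$.
\end{proof}

\begin{remark}
The proof shows the algorithm all the vectors that pass between the factors, and
more. Even this information does not let it improve on the sketch, apart from the
factor in \eqref{bayesineq}.
\end{remark}

\subsection{The singular values of the ensemble}

The next lemma collects standard facts about products of Gaussian matrices;
compare \cite{burda}.

\begin{lemma}\label{limit}
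Let $r\to\infty$ and $\nu_i/r\to a_i>0$, and put $X=r^sT^TT$. Then $\E\|X\|$ is
bounded, and with probability tending to one the eigenvalues of $X$ lie in a fixed
compact subset of $(0,\infty)$. Their empirical distribution converges weakly in
probability to a law $\rho$. Off the support of $\rho$, the function
$D(z)=\int\frac x{x-z}\,d\rho(x)$ satisfies
\begin{equation}\label{alg}
 zD\prod_{i=1}^s(D+a_i)=D-1 .
\end{equation}
Moreover,
\begin{equation}\label{edge}
 \max\mathrm{supp}\,\rho\ \ge\
 \Big(\sup_{0<w<\min a_i}w\prod_{i=1}^s(a_i-w)\Big)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
The singular values of $G_i$ are those of an $r\times(r+\nu_i)$ standard normal
matrix. The tail bounds in \cite[Section 10.1]{hmt} show that
$\|G_i\|=O(\sqrt r)$ and $\|G_i^{-1}\|=O(1/\sqrt r)$ with probability tending to
one, and that $\E\|G_i^{-1}\|^2=O(1/r)$. This gives the first two assertions.

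The limit law of $G_i^TG_i/r$ is the Marchenko--Pastur law, with $S$-transform
$1/(1+a_i+w)$. Independent orthogonally invariant matrices are asymptotically free
\cite{collins}, and $S$-transforms of free factors multiply \cite{nica}. Hence
$X^{-1}$ has a limit law with $S$-transform $\prod_i(1+a_i+w)^{-1}$. By definition
this means that, for small $z$,
\[
 w=\int\frac{z/x}{1-z/x}\,d\rho(x)=D(z)-1\quad\text{satisfies}\quad
 z=\frac w{1+w}\prod_i\frac1{1+a_i+w}.
\]
This is \eqref{alg}, and it extends by analytic continuation.

For real $z>\max\mathrm{supp}\,\rho$ now put $w=-D(z)>0$. Then
$zw\prod_i(a_i-w)=1+w$, so $w$ never equals an $a_i$. As $w\to0$ for $z\to\infty$,
we have $w<\min a_i$ throughout. This gives \eqref{edge}.
\end{proof}

We next choose the parameters so that $\rho$ fits under a power law. Given
$\alpha\ge1$, write $2\alpha=s+\theta$ with $s\ge1$ an integer and $0<\theta\le1$.
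Note that $s\ge2$ if $\theta<1$. For $\tau>0$ put
\begin{equation}\label{par}
\begin{gathered}
 \xi=(1-p)(\tau+\tau^2),\qquad a=\frac{1-\theta}\theta\,\xi,\qquad
 a_1=\cdots=a_{s-1}=\tau^2,\qquad a_s=\tau^2+a,\\
 \Lambda=(1+a_s)\,\theta\,\xi^{\theta-1}c_\alpha^{-2}.
\end{gathered}
\end{equation}

\begin{lemma}\label{density}
With the parameters \eqref{par}, $\rho$ has a density that is at most
$\pi^{-1}\Lambda^p\sin(\pi p)\,x^{-p-1}$.
\end{lemma}

\begin{proof}
Let $\mathrm{Im}\,z>0$ and $h=\mathrm{Im}\,D(z)>0$. By Stieltjes inversion for the
measure $x\,d\rho(x)$, it suffices to prove
\begin{equation}\label{goal}
 |z|\,h^{s+\theta}\le\Lambda\sin^{s+\theta}(\pi p).
\end{equation}
Define angles in $(0,\pi)$ by $\phi_0=\arg D$, $\phi_i=\arg(D+a_i)$ and
$\psi=\pi-\arg(D-1)$. Then $\phi_0\ge\phi_1\ge\cdots\ge\phi_s$. By \eqref{alg},
\[
 \arg z+\phi_0+\cdots+\phi_s+\psi=\pi
\]
modulo $2\pi$. Equality holds exactly, because the left side is continuous and
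tends to $\pi$ as $z\to i\infty$.

The triangle with vertices $-a_s$, $1$, $D$ has the angle $\phi_s$ at $-a_s$, and
the angle $\pi-\phi_s-\psi\ge\phi_0\ge\phi_s$ at $D$. Comparing the opposite sides
gives $|D-1|\le1+a_s$. Taking moduli in \eqref{alg}, we obtain
\begin{equation}\label{mod}
 |z|\,h^{s+1}\le(1+a_s)\prod_{i=0}^s\sin\phi_i .
\end{equation}
If $\theta=1$, the mean of the $\phi_i$ is at most $\pi p\le\pi/2$. Then
\eqref{goal} follows from the concavity of $\log\sin$.

Let $\theta<1$. Put $\chi=(\phi_0+\cdots+\phi_{s-1})/s$ and $\phi_s=x\chi$. Then
$0<x<1$ and $\phi_1\le\chi\le\pi/(s+x)\le\pi/2$. Also
\[
 a=h(\cot\phi_s-\cot\phi_1)\le h(\cot\phi_s-\cot\chi)
 =\frac{h\sin(\chi-\phi_s)}{\sin\chi\sin\phi_s}.
\]
This bounds $h^{\theta-1}$ from above. Combining it with \eqref{mod} and
$\prod_{i<s}\sin\phi_i\le\sin^s\chi$, we get
\begin{align*}
 |z|\,h^{s+\theta}
 &\le(1+a_s)a^{\theta-1}\sin^{s+\theta-1}\!\chi\;\sin^\theta\!\phi_s\;
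   \sin^{1-\theta}(\chi-\phi_s)\\
 &\le(1+a_s)a^{\theta-1}
   \left[\chi\sin^{s+\theta-1}\!\chi\;x^\theta(1-x)^{1-\theta}\right].
\end{align*}
We compare the bracket with its value at $\chi=\pi p$, $x=\theta$. If
$x\ge\theta$, then $\chi\le\pi p$ and the ratio is at most one. Let
$\Delta=\theta-x>0$. Since $\sin t/t$ decreases on $(0,\pi/2]$, Pinsker's
inequality shows that the ratio is at most
\[
 \Big(\frac{s+\theta}{s+x}\Big)^{s+\theta}e^{-2\Delta^2}
 \le\exp\Big(\Delta+\frac{\Delta^2}4-2\Delta^2\Big)\le e^{1/7}.
\]
Here we used $(1+t)\log(1+t)\le t+t^2/2$ for $t\ge0$, and $s+x\ge2$. Finally,
$a^{\theta-1}\theta^\theta(1-\theta)^{1-\theta}=\theta\xi^{\theta-1}$ and
$e^{1/7}\pi p=c_\alpha^{-2}\sin\pi p$. This proves \eqref{goal}.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{main}{\rm(ii)}]
Fix a small $\tau$ with $1/\tau$ an integer. Let $r=N/\tau$ and
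$\nu_i=\lceil a_ir\rceil$, with the parameters \eqref{par}. We let $N\to\infty$
first and $\tau\to0$ last. Constants in $O(\tau)$ depend only on $\alpha$.

\emph{A random matrix in the class.} Put
\[
 u(x)=\Lambda^p\,\frac{\sin\pi p}{\pi p}\,x^{-p},\qquad
 B=r^{-\alpha}\Lambda^{-1/2}\Big(\frac{\pi p}{\sin\pi p}\Big)^\alpha r^{s/2}\,T .
\]
The singular values of $B$ are $t_i^{-\alpha}$, where $t_i=r\,u(x_i)$ and the $x_i$
are the eigenvalues of $X$. Let $\Phi$ be the distribution function of the image
of $\rho$ under $u$. By Lemma~\ref{density}, $\Phi$ is 1-Lipschitz. By
Lemma~\ref{limit}, there are constants $0<u_0<u_1$ with $\Phi(u_0)=0$ and
$\Phi(u_1)=1$, and numbers $\varepsilon_N\to0$, such that the event
\[
 \mathcal E:\qquad ru_0\le t_i\le ru_1\ \text{ for all }i,\qquad
 \sup_t\big|\#\{i:t_i\le t\}-r\Phi(t/r)\big|\le\varepsilon_Nr
\]
has probability tending to one. For large $N$ we have $n\ge ru_1$.

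The function $t-r\Phi(t/r)$ is continuous and nondecreasing. For
$j=1,\ldots,n-r$ let $t_j'$ be the first point where it equals $j$. Let $A$ be the
direct sum of $B$ and the deterministic matrix $\mathrm{diag}((t_j')^{-\alpha})$,
with $m-n$ zero rows appended.

On $\mathcal E$, all the $t_i$ and $t_j'$ lie in $(0,n]$. The number of them that
are at most $t$ equals $\lfloor t\rfloor$ for $t<ru_0$, and it is within
$\varepsilon_Nr+1$ of $t$ for all $t\le n$. Hence
$\sigma_j(A)=(1+o(1))j^{-\alpha}$ uniformly in $j$. For large $N$, therefore,
$(1-\tau\eta)A\in\mathcal A_\eta$ on $\mathcal E$. This scaling changes errors by a
factor $1-O(\tau)$, so it suffices to bound $\E[\mathrm{err}(A)1_{\mathcal E}]$
from below.

\emph{Reduction to $B$.} An algorithm for $A$ gives an algorithm for $B$ with $N$
products. It returns the leading $r\times r$ block $\hat B$ of $\hat A$ and the
projection $\W_0$ of $\W$ on the first $r$ coordinates. Its error is at most
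$\mathrm{err}(A)$, because $x\perp\W_0$ implies $(x,0)\perp\W$.

On $\mathcal E$ we have $\|B\|\le\beta:=(ru_0)^{-\alpha}$. Replace $\hat B$ by $0$
whenever $\|\hat B(I-P_{\W_0})\|>2\beta$. This does not increase the error on
$\mathcal E$, and now $\mathrm{err}(B)\le\|B\|+2\beta$ always. Since
$\E\|B\|^2=O(N^{-2\alpha})$, the Cauchy--Schwarz inequality gives
\[
 \E[\mathrm{err}(A)1_{\mathcal E}]\ge\E\,\mathrm{err}(B)-o(N^{-\alpha}).
\]

\emph{The error on $B$.} Lemma~\ref{limit} applies to $T'$, whose order is
$(1-\tau)r$, with the parameters $(a_i+\tau)/(1-\tau)$. By weak convergence and
\eqref{edge},
\[
 r^{s/2}\,\E\|T'\|\ge(1-o(1))\Big(\frac{1-\tau}M\Big)^{1/2},\qquad
 M=\sup_{0<w<\tau+\tau^2}w\prod_{i=1}^s(a_i+\tau-w).
\]
The last function of $w$ is log-concave. At $w=p(\tau+\tau^2)$ its logarithmic
derivative is $1/w-(s-1+\theta)/\xi=0$. Therefore
$M=p(\tau+\tau^2)\xi^s/\theta$, and
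\[
 \Lambda M=(1+O(\tau))\,c_\alpha^{-2}\,p(1-p)^{2\alpha-1}\tau^{2\alpha}.
\]
Theorem~\ref{bayes} now gives
\[
 \E\,\mathrm{err}(B)\ge(1-O(\tau)-o(1))\,r^{-\alpha}
 \Big(\frac{\pi p}{\sin\pi p}\Big)^\alpha(\Lambda M)^{-1/2}
 =(1-O(\tau)-o(1))\,c_\alpha\Big(\frac{K_\alpha}N\Big)^\alpha ,
\]
where we used $r\tau=N$ and $p\alpha=1/2$. Letting $\tau\to0$ completes the proof.
\end{proof}

\begin{remark}
A method that knows the SVD achieves the error $\sigma_{N+1}\sim N^{-\alpha}$ with
a subspace of dimension $N$. For $2\alpha\in\{2,3,\ldots\}$, the factor
$K_\alpha^\alpha$ is thus the exact asymptotic price of seeing $A$ only through
$N$ products.
\end{remark}

\begin{remark}
If $b=Ax+e$, where the solution $x$ and the noise $e$ are chosen independently of
$A$, then $b$ can be simulated with one product. The lower bound therefore also
covers methods that use such a right-hand side, including block, restarted and
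deflated variants of Lanczos bidiagonalization.
\end{remark}

\subsection{Comparison with Lanczos bidiagonalization}

Put
\[
 \kappa_\alpha=\frac{\sqrt\pi\,\Gamma(1+p)}{\Gamma(\frac12+p)}.
\]

\begin{theorem}\label{lanczos}
Let $\sigma_j=j^{-\alpha}$ for $j=1,\ldots,n$, with $\alpha>0$ fixed. Suppose that
$k\to\infty$, $n/k\to\infty$ and
\begin{equation}\label{generic}
 \min_{j\le n}|u_j^Tb|\ge e^{-o(k)}\|b\|>0.
\end{equation}
Then $\gamma_k=(1+o(1))(\kappa_\alpha/k)^\alpha$.
\end{theorem}

\begin{proof}
\emph{A measure with a flat potential.} Let $\omega_t$ be the arcsine law on
$[0,t]$. The function $g_t(x)=\int\log|1-x/y|\,d\omega_t(y)$ vanishes on $[0,t]$.
For $x\ge t$ it equals $\mathrm{arccosh}(2x/t-1)\ge\log(x/t)$. Let $\lambda$ be the
image of Lebesgue measure on $(0,\infty)$ under $t\mapsto t^{-2\alpha}$, so that
$d\lambda=px^{-p-1}dx$. A beta integral shows that
$\lambda=\int_0^\infty\omega_t\,\kappa_\alpha pt^{-p-1}dt$. Define
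\[
 \mu=\int_1^\infty\omega_t\,\kappa_\alpha pt^{-p-1}dt,\qquad
 \Psi(x)=\int\log\Big|1-\frac xy\Big|\,d\mu(y)
 =\int_1^\infty g_t(x)\,\kappa_\alpha pt^{-p-1}dt .
\]
Then $\mu\le\lambda$, with equality on $(1,\infty)$. The mass of $\mu$ is
$\kappa_\alpha$, and its density near $0$ is $O(y^{-1/2})$. We have $\Psi=0$ on
$[0,1]$, and $\inf_{x\ge x_0}\Psi(x)/\log x>0$ for each $x_0>1$.

For an integer $Y\ge2$ let $\mu_Y$ be the restriction of $\mu$ to
$[Y^{-2\alpha},\infty)$. Its potential is
\[
 \Psi_Y(x)=\Psi(x)-\int_0^{Y^{-2\alpha}}\log|1-x/y|\,d\mu(y).
\]
The subtracted integral is strictly increasing for $x\ge Y^{-2\alpha}$. By the bound
on the density, it lies between $-o(1)$ and $o(1)\log(2+x)$ as $Y\to\infty$,
uniformly in $x\ge0$. Hence:
\begin{itemize}
\item[(a)] $\Psi_Y$ is strictly decreasing on $[Y^{-2\alpha},1]$;
\item[(b)] given $x_0>1$, we have $\sup_{[0,1]}\Psi_Y<\inf_{[x_0,\infty)}\Psi_Y$
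for large $Y$.
\end{itemize}

\emph{Discretization.} For an integer $\ell$ let $x_j=(\ell/j)^{2\alpha}$ be the
eigenvalues of $\ell^{2\alpha}A^TA$. The function
$F(t)=\ell\,\mu_Y([(\ell/t)^{2\alpha},\infty))$ is nondecreasing and 1-Lipschitz.
It equals $t$ on $[0,\ell]$ and is constant for $t\ge Y\ell$. Let
\[
 S=\{j\ge1:\lfloor F(j)\rfloor>\lfloor F(j-1)\rfloor\}.
\]
Then $\{1,\ldots,\ell\}\subset S\subset\{1,\ldots,Y\ell\}$ and
$|S|=\lfloor\ell\mu_Y(\R)\rfloor$. The counting function of $S$ differs from $F$ by
less than two.

Let $f_j(t)=\log|1-(t/j)^{2\alpha}|$ for $0\le t\le Y\ell$, so that
$\int f_j\,dF=\ell\Psi_Y(x_j)$. This function is monotone on each side of $j$. It
is $O(\log\ell)$ for $|t-j|\ge1/2$, and so is the integral of $|f_j|$ over
$|t-j|<1/2$. Integration by parts on each side gives, uniformly in $j$,
\begin{equation}\label{disc}
 \sum_{i\in S\setminus\{j\}}\log|1-x_j/x_i|=\ell\,\Psi_Y(x_j)+O(\log\ell).
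\end{equation}
Fix $0<\varepsilon<1$. Below, $Y$ is fixed and $\ell=O(k)$, so $Y\ell\le n$ for
large $k$.

\emph{Upper bound.} Take $\ell=\lfloor k/\kappa_\alpha\rfloor$ and
$q=\lfloor(1-\varepsilon)\ell\rfloor$. Choose $Y$ as in (b) for
$x_0=(1-\varepsilon)^{-2\alpha}$. For $i\le q$ the polynomial
$\pi_i(x)=\prod_{l\in S\setminus\{i\}}(1-x/x_l)$ has degree less than $k$. Thus
$\pi_i(\ell^{2\alpha}A^TA)A^Tb$ lies in the Krylov subspace.

The polynomial $\pi_i$ vanishes at $x_j$ for $j\in S\setminus\{i\}$. For $j\notin S$
we have $x_j<1$ and $1-x_j/x_i\ge1-1/x_0$. So \eqref{disc} and (b) give
$|\pi_i(x_j)|\le e^{-2ck}|\pi_i(x_i)|$ for some $c>0$ and large $k$. With
\eqref{generic}, this yields $\|(I-Q_kQ_k^T)v_i\|\le e^{-ck}$ for all $i\le q$.
Splitting off the first $q$ terms of the SVD, as in \cite{huangjia}, we get
\[
 \gamma_k\le\sigma_{q+1}+\sigma_1\sqrt q\,e^{-ck}
 =(1+o(1))(1-\varepsilon)^{-\alpha}(\kappa_\alpha/k)^\alpha .
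\]

\emph{Lower bound.} Take $\ell=\lceil(1+\varepsilon)k/\kappa_\alpha\rceil$, and $Y$
so large that $|S|\ge k+1$ for large $k$. Let $z=\sum_{j\in S}z_jv_j$ with
\[
 z_j=\Big(\sigma_j\,u_j^Tb\prod_{i\in S\setminus\{j\}}(x_j-x_i)\Big)^{-1}.
\]
The divided difference on $|S|$ nodes annihilates polynomials of degree less than
$k$, so $Q_k^Tz=0$. By \eqref{disc} and \eqref{generic},
\[
 |z_j/z_\ell|=\exp\big(\ell\,\Psi_Y(1)-\ell\,\Psi_Y(x_j)+o(k)\big),\qquad j\in S.
\]
By (a), this is exponentially small, uniformly for $j>(1+\varepsilon)\ell$. Hence
\[
 \gamma_k\ge\frac{\|Az\|}{\|z\|}\ge(1-o(1))\big((1+\varepsilon)\ell\big)^{-\alpha}
 =(1-o(1))(1+\varepsilon)^{-2\alpha}(\kappa_\alpha/k)^\alpha .
\]
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{remark}
White noise supplies \eqref{generic}. Let $b=\hat b+e$ with $e\sim N(0,\delta^2I)$.
With probability at least $1-2/k$ we have $\min_j|u_j^Tb|\ge\delta/(nk)$ and
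$\|e\|\le\delta\sqrt{mk}$. It is therefore enough that $m$ and $\|\hat b\|/\delta$
are at most $e^{o(k)}$.
\end{remark}

\begin{corollary}\label{compare}
Under the assumptions of Theorem~\ref{lanczos}, let $\alpha>1/2$ and $N=2k$. Then
\[
 \frac{\gamma_k}{(K_\alpha/N)^\alpha}\to
 \Big(\frac{2\kappa_\alpha}{K_\alpha}\Big)^\alpha .
\]
The limit is smaller than one for $\alpha<1$, equal to one for $\alpha=1$, and
larger than one for $\alpha>1$.
\end{corollary}

\begin{proof}
By the reflection formula,
\[
 \frac{2\kappa_\alpha}{K_\alpha}
 =\frac{2\sqrt\pi\,p^p(1-p)^{1-p}}{\Gamma(\frac12+p)\,\Gamma(1-p)},
\]
which equals one at $p=1/2$. With $\psi=\Gamma'/\Gamma$, its logarithmic derivative
in $p$ is
\[
 \big[\log p-\psi(p+\tfrac12)\big]+\big[\psi(1-p)-\log(1-p)\big].
\]
This is negative, because $\psi(x)<\log x<\psi(x+\frac12)$ for $x>0$.
\end{proof}

\begin{remark}
For $\alpha=1$ the rank $k$ approximation $P_{k+1}B_kQ_k^T$ has the error
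$(1+o(1))\pi/N$. By Theorem~\ref{main}(ii), no algorithm with $N$ products can
guarantee a smaller leading constant on $\mathcal A_\eta$, whatever the rank of its
approximation.
\end{remark}

\begin{remark}\label{fair}
The comparison is made at equal numbers of products. The sketch then has dimension
$2k$ and the Krylov subspace has dimension $k$. Lanczos bidiagonalization also
delivers $AQ_k$, whereas forming $AP_\Sk$ takes further products. For $\alpha>1$
the advantage of the sketch therefore concerns the subspace alone.
\end{remark}

\section{Numerical values of the constants}\label{secnum}

Table~\ref{tab} evaluates the formulas of Section~\ref{secmain}; it does not report
experiments. Errors are given as multiples of $N^{-\alpha}$. For instance, the
operator behind the test problem `deriv2' of \cite{huangjia} has singular values
proportional to $j^{-2}$. For this decay the error of the Krylov subspace is
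asymptotically $1.81$ times the minimax error at the same cost.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
$\alpha$ & minimax and sketch, $K_\alpha^\alpha$ &
Lanczos, $(2\kappa_\alpha)^\alpha$ & ratio\\
\hline
$1$   & $3.14$ & $3.14$ & $1.00$\\
$3/2$ & $3.45$ & $4.70$ & $1.36$\\
$2$   & $3.80$ & $6.88$ & $1.81$\\
$3$   & $4.44$ & $14.3$ & $3.23$\\
\hline
\end{tabular}
\caption{Leading constants of the error after $N$ products.}\label{tab}
\end{table}

\section{Conclusions}\label{seccon}

For integer and half-integer degrees $\alpha\ge1$, we have determined the
asymptotic minimax error of a subspace computed from $N$ products with $A$ and
$A^T$, over all adaptive randomized algorithms. The Gaussian sketch attains it. On
exact power laws, the Krylov subspace of LSQR attains this value at $\alpha=1$, the
border between mildly and moderately ill-posed problems. Beyond the border it
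falls behind the sketch at equal cost.

Three questions are not settled here. First, we expect $c_\alpha$ to be replaceable
by one for every real $\alpha\ge1$, but our ensemble reproduces the power law only
when $2\alpha$ is an integer. Second, we give no lower bound for $\alpha<1$. Third,
if an approximation $\hat A$ is required and $\alpha>1$, our lower bound still
holds, but we have not shown that any algorithm attains it.

\end{document}
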